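# Confidence Regions for Policy Evaluation That Are Nearly Shortest at Every Instance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $\ell_\infty$ confidence regions for the value function of a Markov reward process with effective horizon $H=(1-\gamma)^{-1}$. Khamaru, Xia, Wainwright and Jordan gave a data-dependent radius whose leading term is instance-optimal. Their guarantee needs order $H^2$ samples per state and carries remainder terms that can be far from optimal. We determine the whole optimal radius, with no remainder, from order $H^{6/5}$ samples onward. It has three terms, one of which measures the second derivative of the value function. Every honest procedure pays all three at every instance, up to a universal constant, and a single polynomial-time procedure attains them up to one logarithmic factor. The exponent $6/5$ in this guarantee cannot be lowered. The same results determine the sample size needed for early stopping.

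## 1 Introduction

Policy evaluation is a basic step in reinforcement learning, and its difficulty varies greatly between problems. A user with a simulator can benefit from an easy problem only if the data reveal that it is easy. This calls for error bounds that are computable, valid on every problem, and as small as the problem at hand allows.

Existing bounds meet the last requirement only in their leading term. When the horizon is long, the other terms can dominate, so these bounds do not say how short a confidence region can be. This paper answers that question instance by instance.

### 1.1 Related work

Azar et al. [5] determined the worst-case sample complexity under a generative model. Li et al. [6] extended it to about $H$ samples per state by a higher-order expansion, and Zurek and Chen [7] gave span-dependent refinements. Khamaru et al. [2] identified the local first-order complexity, called $\nu_1$ below, by a two-point argument. Variance-reduced methods attain it up to higher-order terms [2, 4]. Pananjady and Wainwright [3] gave a data-dependent bound, with a larger leading functional, from about $H^2$ samples.

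The closest work is Theorem 1 of Khamaru, Xia, Wainwright and Jordan [1]. Put $L=\log(2S/\delta)$, where $S$ is the number of states. Their theorem takes a base estimator with error at most $\varphi_f\nu_1/\sqrt n+\varphi_s/n$, two holdout sets, and $n\gtrsim\varphi_f^2H^2L$ samples. It gives a computable radius of order at most
$$
\frac{\varphi_f\nu_1}{\sqrt n}+\frac{\varphi_s}{n}+\frac{H(\bar r+\gamma\|V\|_\infty)\sqrt L}{n},\tag{1}
$$
where $\bar r$ bounds the reward noise and typically $\varphi_f\asymp\sqrt L$.

Several of our tools come from elsewhere. Comparing honest intervals at each fixed instance follows Cai, Low and Xia [8]. Our point estimator is Rao–Blackwellized Monte Carlo, an idea of Grünewälder and Obermayer [9]; replaying stored transitions also appears in [10]. The link between higher derivatives and U-statistics is classical [11, 12, 13]. Medians of batches are used in [3], and the spread between batches is used for inference in [14].

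### 1.2 Contributions

We introduce an explicit radius $\omega_n$, defined in (2), and prove three results about it.

- Theorem 1 gives a computable confidence radius of order $\omega_{n/L}$ once $n\gtrsim H^{6/5}L$. It needs no base estimator or holdout set.
- Theorem 2 shows that every honest procedure has radius $\gtrsim\omega_n$ at every instance once $n\gtrsim H^{6/5}$. The proof uses a maximum principle to obtain a second-order lower bound without constructing a least favorable prior.
- Proposition 1 shows that Theorem 1 fails for every procedure if $6/5$ is replaced by a smaller exponent.

Section 2 fixes the model. Section 3 states these results and their consequence for early stopping. Section 4 proves the theorems, and Section 5 discusses what remains open. The other proofs are in the appendices.

### 1.3 Notation

The symbols $c,C$ and the relations $\lesssim,\gtrsim,\asymp$ involve universal constants only; they hide no logarithms. We write $\operatorname{sp}(v)=\max v-\min v$ and $e_s$ for a standard basis vector. Squares and inequalities of vectors are entrywise. The norm of a tensor is its Hilbert–Schmidt norm.

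## 2 Background

The state space $\mathcal X$, with $S$ elements, the discount $\gamma\in(0,1)$ and a number $\bar r\ge0$ are known. An *instance* $\mathcal M=(\mu_s)_{s\in\mathcal X}$ specifies at each state the joint law of a reward and a next state, $Z=(R,X')$. The only restriction is that under $\mu_s$ the reward lies in some unknown closed interval $I_s$ of length $\bar r$. The bounded-noise condition of [1] implies this, with their bound doubled.

In the generative model, $n$ *samples* consist of independent observations $Z_{s,i}\sim\mu_s$ for $s\in\mathcal X$ and $i\le n$. Let $r$ be the mean reward and $P$ the transition matrix. Set
$$
G=(I-\gamma P)^{-1},\qquad V=Gr.
$$
The rows of $G$ sum to $H$. Also $0\le G(x,s)\le G(s,s)$ and $G(s,s)\ge1$.

A procedure, possibly randomized, returns a center $\widetilde V$ and a radius $\widetilde{\mathcal E}\in[0,\infty]$. It is *$\delta$-honest* if $\|\widetilde V-V\|_\infty\le\widetilde{\mathcal E}$ with probability at least $1-\delta$ at every instance.

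## 3 Confidence regions for policy evaluation

### 3.1 The instance-dependent radius

For $z=(R,X')$, define
$$
\xi_s(z)=R+\gamma V(X')-V(s),\qquad D_{ys}(z)=\gamma G(X',s)-\gamma(PG)(y,s).
$$
These are centered under $\mu_s$ and $\mu_y$ respectively. Call their variances $\sigma_s^2$ and $W(y,s)$. For $k\ge1$, put
$$
\nu_k(x)^2=\sum_yG(x,y)^2\,(W^{k-1}\sigma^2)(y),\qquad \nu_k=\max_x\nu_k(x).
$$
Let $g=\max_sG(s,s)\in[1,H]$ and $b=\bar r+\gamma\operatorname{sp}(V)$, so that $|\xi_s|\le b$ and $|D_{ys}|\le g$. Our radius is
$$
\boxed{\ \omega_n(\mathcal M)=\frac{\nu_1}{\sqrt n}+\frac{\nu_2}{n}+\frac{gb}{n}.\ }\tag{2}
$$

Here $\nu_1^2$ is the largest diagonal entry of the optimal covariance matrix of [1, 2]. The term with $\nu_2$ measures the interaction between uncertainty about which states are visited and the noise at those states. The last term, denoted $\rho_n=gb/n$, accounts for outcomes too rare to have been observed.

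### 3.2 A data-dependent bound

**One batch.** Take $m$ samples and let $T=1+\lceil3H\log m\rceil$. A *replay* from $x$ is a walk $X_0=x,R_0,X_1,R_1,\dots$ of $T$ steps. At each step it draws, uniformly and without replacement, one of the $m$ observations stored at the current state. It records
$$
Y=\sum_{t<T}\gamma^tR_t+\gamma^THR_{T-1},\qquad Y'=\sum_{t<T}\gamma^t\mathbf 1\{X_t=x\}.
$$
Let $U(x)$ and $\Gamma(x)$ be the averages of $Y$ and $Y'$ over $m^4$ replays, each starting afresh from the full batch.

**Combining batches.** Let $C_1$ and $p_0\in(0,1)$ be the universal constants fixed in the proof. Put $J=\lceil C_1L\rceil$ and form $2J$ disjoint batches of size $m=\lfloor n/(2J)\rfloor$. Compute:

- $\widehat V(x)$, a median of $U_1(x),\dots,U_{2J}(x)$;
- $\widehat g$, the maximum over $x$ of a median of $\Gamma_1(x),\dots,\Gamma_{2J}(x)$;
- $\widehat q(x)$, the $\lceil p_0J/2\rceil$-th largest of the $J$ differences $|U_{2j-1}(x)-U_{2j}(x)|$.

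With $\widehat b=\bar r+\gamma\operatorname{sp}(\widehat V)$, the error estimate is
$$
\mathcal E=64\Big(\max_x\widehat q(x)+\frac{\widehat g\,\widehat b}{m}\Big).
$$
The running time is polynomial in $n$ and $S$.

**Theorem 1.** *There is a universal constant $C_0$ such that, for every instance and every $\delta\in(0,1)$, if $m\ge C_0H^{6/5}$, then both of the following hold with probability at least $1-\delta$.*

*(a) The estimate bounds the error: $\|\widehat V-V\|_\infty\le4\omega_m\le\mathcal E$.*

*(b) Its size satisfies*
$$
\mathcal E\lesssim\omega_m\lesssim\nu_1\sqrt{\frac Ln}+(\nu_2+gb)\frac Ln .
$$

The proof is in Section 4.1.

To compare with (1), note that inequality (6) below gives
$$
\frac{\nu_2}{m}\le\Big(\frac{H^2}{m}\Big)^{1/4}\Big(\frac{\nu_1}{\sqrt m}+\frac{gb}{m}\Big).\tag{3}
$$
In the range covered by [1], our bound is therefore $\nu_1\sqrt{L/n}+gbL/n$. Its last term exceeds that of (1) by at most a factor of order $\sqrt L$, and it can be much smaller. On a deterministic cycle of even length at least $H$ with rewards alternating between $0$ and $1$, and with $\bar r\le1$, we have $\omega_n\lesssim1/n$. For large $H$, the bound (1) is then at least of order $H^2/n$.

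### 3.3 A matching lower bound at every instance

**Theorem 2.** *Let $n\ge C_0H^{6/5}$, and let $(\widetilde V,\widetilde{\mathcal E})$ be any $\delta$-honest procedure using $n$ samples. For every instance $\mathcal M$ and every $u\in(0,1)$,*
$$
\mathbb P_{\mathcal M}\big\{\widetilde{\mathcal E}\ge c\,u^5\,\omega_n(\mathcal M)\big\}\ge1-2\delta-u.
$$

The proof is in Section 4.3.

The competing procedure may be designed with $\mathcal M$ in mind; it only has to remain honest elsewhere. Under the condition of Theorem 1, the two theorems give $\mathcal E\lesssim L\widetilde{\mathcal E}$ with probability at least $0.99-3\delta$, at every instance and against every such competitor.

Below $H^2$ samples, the term $\nu_2/n$ can dominate.

**Example 1.** Let $C_0H^{6/5}\le n\le H^2/4$ and $\ell=H/\sqrt n$. Take a root and $d\ge H^2$ leaves. With probability $1/\ell$, the root moves to a uniformly chosen leaf and a leaf moves to the root. Otherwise the state is unchanged. Rewards are $0$ at the root and independent fair signs at the leaves, and $\bar r=2$. Appendix A shows that
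$$
\frac{\nu_1}{\sqrt n}+\frac{H(\bar r+\|V\|_\infty)}{n}\lesssim\frac Hn,\qquad 
\frac{\nu_2}{n}\gtrsim\Big(\frac{H^2}{n}\Big)^{1/4}\frac Hn .
$$
Thus (3) is tight. By Theorem 2, the first and last terms of (1) cannot describe an honest radius when $n$ is polynomially smaller than $H^2$.

A second transition occurs at $H^{6/5}$.

**Proposition 1.** *Let $H\ge C$, $\bar r=2$ and $H^{11/10}\le n\le H^{6/5}$. There is a state space with $S\lesssim H^{10}$ on which every estimator $\widetilde V$ satisfies, at some instance,*
$$
\mathbb P\Big\{\|\widetilde V-V\|_\infty\ge c\,(H^{6/5}/n)^{1/2}\,\omega_n\Big\}\ge3/8 .
$$

The proof is in Appendix C. Here $L\lesssim\log H$ for fixed $\delta$. Hence no procedure satisfies Theorem 1 with an exponent below $6/5$, even if further powers of $L$ are allowed.

### 3.4 Early stopping

Fix a target $\epsilon>0$. In epoch $k=0,1,\dots$, run the procedure with batch size $2^k\lceil C_0H^{6/5}\rceil$ and failure probability $\delta/(2(k+1)^2)$, drawing more samples as needed. Stop as soon as $\mathcal E\le\epsilon$. Define
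$$
N^\star=\frac{\nu_1^2}{\epsilon^2}+\frac{\nu_2+gb}{\epsilon}.
$$

**Corollary 1.** *(a) With probability at least $1-\delta$, this rule returns an $\epsilon$-accurate estimate, and the number of samples it uses is at most*
$$
C\,(N^\star+H^{6/5})\log\frac{2S\log(e+N^\star)}{\delta}.
$$

*(b) Consider any sequential procedure that, at every instance, stops with error above $\epsilon$ with probability at most $1/8$. At every instance with $N^\star\ge CH^{6/5}$, it uses at least $cN^\star$ samples with probability at least $1/2$.*

The proof is in Appendix B.

## 4 Proofs

### 4.1 Proof of Theorem 1

Both theorems rest on the following description of one batch, proved in Section 4.2.

**Lemma 1.** *There are universal constants $C_0$ and $p_0$ such that the following hold when $m\ge C_0H^{6/5}$.*

*(a) For every $x$,*
$$
\|U(x)-V(x)\|_{L^2}\le\sqrt3\Big(\frac{\nu_1(x)}{\sqrt m}+\frac{\nu_2(x)}m\Big)+\tfrac14\omega_m^{3/4}\rho_m^{1/4}\le2\omega_m .
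$$

*(b) If $\rho_m\le\omega_m/2$, then some state $x$ has $\mathbb P\{|U_1(x)-U_2(x)|\ge\omega_m/16\}\ge p_0$.*

*(c) For every $x$, we have $G(x,x)/2\le\Gamma(x)\le2G(x,x)$ with probability at least $3/4$.*

Write $\omega=\omega_m$ and take $C_0\ge64$. By Chebyshev's inequality, each $U_j(x)$ is within $4\omega$ of $V(x)$ with probability at least $3/4$. Likewise, each paired difference exceeds $6\omega/\sqrt{p_0}$ with probability at most $p_0/4$.

Chernoff's bound and a union bound show that, outside probability $4Se^{-cp_0J}$,
$$
\|\widehat V-V\|_\infty\le4\omega,\qquad g/2\le\widehat g\le2g,\qquad\max_x\widehat q(x)\le6\omega/\sqrt{p_0},
$$
and also $\max_x\widehat q(x)\ge\omega/16$ if $\rho_m\le\omega/2$. Choose $C_1$ so that the exceptional probability is at most $\delta$.

On this event $|\widehat b-b|\le8\omega$. Hence $\widehat g\,\widehat b/m\le2\rho_m+16g\omega/m\le3\omega$. This proves (b), since $n/m\le4J$.

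For (a), it remains to show $\mathcal E\ge4\omega$. This is immediate if $\rho_m\le\omega/2$. Otherwise $8\omega\le16gb/m\le b/2$. Then $\widehat g\,\widehat b/m\ge\rho_m/4\ge\omega/8$, which suffices. ∎

### 4.2 Proof of Lemma 1

Fix $x$, and write $\omega=\omega_m$ and $\rho=\rho_m$. We take $C_0$ large enough that $m\ge64H$, $H\le m^{5/6}$ and $T\le m^{6/7}$. Implied constants in this subsection do not depend on $C_0$.

#### Step 1: Inequalities for $G$

We use the Bellman variance argument of [5]. The column $f=G(\cdot,s)$ satisfies $\gamma Pf=f-e_s$, so
$$
W(\cdot,s)=\gamma^2P(f^2)-(f-e_s)^2\le-(I-\gamma P)(f^2)+2f(s)e_s .
$$
Multiplying by $G$ gives
$$
\sum_yG(x,y)W(y,s)\le2G(x,s)G(s,s).\tag{4}
$$
In particular, $GWv\le2g\,Gv$ for $v\ge0$, and
$$
\sum_{y,s}G(x,y)G(x,s)W(y,s)\sigma_s^2\le2g\,\nu_1(x)^2.\tag{5}
$$

Since $G(s,s)\sigma_s\le\nu_1$ and $\sigma_s\le b$, inequality (4) yields $GW\sigma^2\le2H\nu_1b$. Since $G(s,s)\sqrt{(W\sigma^2)(s)}\le\nu_2$, a second use of (4) and Cauchy–Schwarz yield
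$$
GW^2\sigma^2\le2\nu_2\,G\sqrt{W\sigma^2}\le3H\nu_2\sqrt{\nu_1b}.
$$
Finally, $\nu_k(x)^2\le g\,(GW^{k-1}\sigma^2)(x)$. Therefore
$$
\nu_2^2\le2gH\nu_1b,\qquad \nu_k^2\le3(2g)^{k-3}gH\nu_2\sqrt{\nu_1b}\quad(k\ge3).\tag{6}
$$
As $2g\le m$, we obtain for $k\ge3$
$$
\frac{\nu_k^2}{m^k}\le\frac{3H^{3/2}}{m^{5/4}}\cdot\frac{\nu_2}{m}\Big(\frac{\nu_1}{\sqrt m}\cdot\frac{gb}{m}\Big)^{1/2}\le3C_0^{-5/4}\omega^{3/2}\rho^{1/2}.\tag{7}
$$
This is where the exponent $6/5$ arises.

#### Step 2: Derivatives and Hoeffding components

Let $\mathbb T=\bigoplus_sL_0^2(\mu_s)$, where $L_0^2$ denotes the centered square-integrable functions. For bounded $h\in\mathbb T$ and small $t$, let $\mathcal M_{th}$ have laws $(1+th_s)\mu_s$. For a functional $f$, define symmetric tensors $A_k[f]\in\mathbb T^{\otimes k}$ by
$$
f(\mathcal M_{th})=\sum_{k\ge0}t^k\langle A_k[f],h^{\otimes k}\rangle .
$$
They are unique by polarization. The block $A(\mathbf s)$ of a tensor at $\mathbf s=(s_1,\dots,s_k)$ is a function of $k$ observations.

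Let $N_m(\mathbf s)=\prod_ym(m-1)\cdots(m-k_y+1)$, where $y$ occurs $k_y$ times in $\mathbf s$. For symmetric $A$, define
$$
\Pi_k(A)=\sum\frac{A(\mathbf s)(Z_{s_1,i_1},\dots,Z_{s_k,i_k})}{N_m(\mathbf s)},
$$
summing over ordered tuples of distinct pairs $(s_j,i_j)$. By orthogonality,
$$
\mathbb E\,\Pi_k(A)^2=k!\sum_{\mathbf s:\,N_m(\mathbf s)>0}\frac{\|A(\mathbf s)\|^2}{N_m(\mathbf s)}.\tag{8}
$$

Let $F$ be a bounded function of $m$ samples, symmetric in the observations at each state. Then its $k$-th Hoeffding component is $\Pi_k(A_k[\mathbb EF])$. To see this, expand the likelihood ratio $\prod_{s,i}(1+th_s(Z_{s,i}))$. Its $t^k$ coefficient is orthogonal to every component except the $k$-th. If that component has kernels $f_{\mathbf s}$, we get $A_k[\mathbb EF](\mathbf s)=N_m(\mathbf s)f_{\mathbf s}/k!$, as required.

Averaging over permutations and auxiliary randomness preserves means. So (8) implies, for any bounded randomized statistic $F$ of $N$ samples,
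$$
\|A_k[\mathbb EF]\|\le N^{k/2}\|F\|_\infty.\tag{9}
$$

Now put $\Delta(y,s)=\langle h_y,D_{ys}\rangle$ and $a(s)=\langle h_s,\xi_s\rangle$. The resolvent identity gives $V(\mathcal M_{th})-V=tG(I-t\Delta)^{-1}a$. Hence $A_k[V(x)]$ is the symmetrization of the tensor
$$
B_k(\mathbf s)=G(x,s_1)\,D_{s_1s_2}\otimes\cdots\otimes D_{s_{k-1}s_k}\otimes\xi_{s_k},\qquad\|B_k\|=\nu_k(x).\tag{10}
$$

Symmetrization loses little at order two. Indeed,
$$
|\langle B_2,B_2^\top\rangle|\le\sum_{y,s}G(x,y)G(x,s)\sqrt{W(y,s)\sigma_s^2\,W(s,y)\sigma_y^2}\le2g\nu_1(x)^2
$$
by the arithmetic–geometric mean inequality and (5). Therefore
$$
2\|A_2[V(x)]\|^2\ge\nu_2(x)^2-2g\nu_1(x)^2.\tag{11}
$$

#### Step 3: The remainder

Let $F_k=\Pi_k(A_k[V(x)])$ and $\mathrm{Rem}=U(x)-V(x)-F_1-F_2$. We claim that
$$
\mathbb E\,\mathrm{Rem}^2\lesssim C_0^{-1/3}\omega^{3/2}\rho^{1/2}.\tag{12}
$$

A replay never reuses an observation, so it has the law of the true process. Any two rewards differ by at most $2\bar r+\operatorname{sp}(r)\le2b/\gamma$, because $\operatorname{sp}(r)\le2\operatorname{sp}(V)$. Thus $Y$ ranges over an interval of length at most $\bar r+2Hb$, and
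$$
m^{-4}\operatorname{Var}Y\lesssim m^{-1/3}\rho^2 .
$$
Let $\bar U=\mathbb E[Y\mid\text{data}]$. There are four contributions to $\mathrm{Rem}$.

*Simulation.* We have $\mathbb E(U(x)-\bar U)^2\le m^{-4}\operatorname{Var}Y$.

*Orders $k\ge28$.* A replay of length $T$ on only $T$ samples has the same mean functional, hence the same tensors. Compare (8) at the two sample sizes, using $N_T(\mathbf s)\le(T/m)^kN_m(\mathbf s)$. This shows that the components of $\bar U$ of order at least $k$ have total variance at most $(T/m)^k\operatorname{Var}Y$. For $k=28$, this is at most $m^{-4}\operatorname{Var}Y$.

*Truncation in orders $0\le k\le27$.* Along the true process,
$$
V(x)-\mathbb EY=\sum_{j\ge T}\gamma^j\,\mathbb E[R_j-R_{T-1}].
$$
The $j$-th expectation is the mean of a statistic of $j+1$ samples bounded by $2b/\gamma$. At $\mathcal M_{th}$, the series converges uniformly for small complex $t$, so it can be expanded termwise. By (9),
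$$
m^{-k/2}\|A_k[V(x)-\mathbb EY]\|\le2b\sum_{j\ge T}\gamma^{j-1}\Big(\frac{j+1}m\Big)^{k/2}\lesssim Hb\gamma^{T-1}\le\frac b{m^2}.
$$
Here we used $((T+i)/m)^{k/2}\le e^{i/(2H)}$ and $\gamma\le e^{-1/H}$. By (8), replacing $\mathbb EY$ with $V(x)$ in these orders costs $O(b^2/m^4)$ in mean square.

*Orders $3\le k\le27$.* By (8) and (10), $\mathbb EF_k^2\lesssim\nu_k^2/m^k$, and (7) applies.

Since $\rho\le\omega$ and $m\ge C_0$, these four bounds prove (12).

By (8),
$$
\mathbb E(F_1+F_2)^2\le\frac{\nu_1(x)^2}m+\frac{3\nu_2(x)^2}{m^2}.
$$
Part (a) follows for large $C_0$.

For (c), we have $0\le G(x,x)-\mathbb EY'\le m^{-2}$, and the Markov property gives $\mathbb E(Y')^2\le2G(x,x)^2$. The comparison above with $k=1$ yields $\operatorname{Var}\Gamma(x)\le2(T/m+m^{-4})G(x,x)^2$. Chebyshev's inequality proves (c) for large $C_0$.

#### Step 4: Anti-concentration

We first show that $\mathbb E(F_1+F_2)^4\lesssim\omega^4$, by a standard decoupling argument (compare [15]). For independent centered vectors in a Hilbert space, expanding the fourth power gives
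$$
\mathbb E\Big\|\sum_i\zeta_i\Big\|^4\le3\Big(\sum_i\mathbb E\|\zeta_i\|^2\Big)^2+\sum_i\mathbb E\|\zeta_i\|^4.\tag{13}
$$
The summands of $F_1$ are bounded by $\rho$, so $\mathbb EF_1^4\lesssim\omega^4$.

Write $F_2=\sum_{a\ne a'}K_{aa'}(Z_a,Z_{a'})$, where $a=(y,i)$, $a'=(s,j)$ and $K_{aa'}=B_2(y,s)/N_m(y,s)$. Uniformly in $z$ and in the free indices,
$$
\sum_{a\ne a'}\mathbb EK_{aa'}^2\lesssim\frac{\nu_2^2}{m^2},\qquad K_{aa'}^2\lesssim\frac{g^4b^2}{m^4},
$$
$$
\sum_{a'}\mathbb EK_{aa'}(z,Z_{a'})^2\lesssim\frac{g^2\nu_1^2}{m^3},\qquad\sum_a\mathbb EK_{aa'}(Z_a,z)^2\lesssim\frac{g^3b^2}{m^3}.
$$
The third bound uses $\sum_sD_{ys}(z)^2\sigma_s^2\le4\nu_1^2$, and the fourth uses (4). All four right sides are at most $\omega^2$.

For a uniformly random set $I$ of indices, $F_2=4\,\mathbb E_I\sum_{a\in I}\zeta_a$ with $\zeta_a=\sum_{a'\notin I}K_{aa'}$. By Jensen's inequality we may fix $I$. Conditioning on the observations outside $I$, (13) gives
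$$
\mathbb E\Big(\sum_{a\in I}\zeta_a\Big)^4\le3\,\mathbb E\Big\|\sum_{a'\notin I}\big(K_{aa'}(\cdot,Z_{a'})\big)_{a\in I}\Big\|^4+\sum_{a\in I}\mathbb E\zeta_a^4,
$$
where the norm is that of the direct sum of the $L^2$ spaces. Apply (13) to the first term directly, and to each $\zeta_a$ conditionally on $Z_a$. The four bounds above give $O(\omega^4)$ for both terms.

Suppose now that $\rho\le\omega/2$ and $\omega>0$; the case $\omega=0$ is trivial. Choose $x$ with $\max\{\nu_1(x)/\sqrt m,\nu_2(x)/m\}\ge\omega/4$. By (8), (11) and $m\ge4g$,
$$
\mathbb E(F_1+F_2)^2\ge\frac{\nu_1(x)^2}{2m}+\frac{\nu_2(x)^2}{m^2}\ge\frac{\omega^2}{32}.
$$
By the Paley–Zygmund inequality, two independent copies of $F_1+F_2$ differ by at least $\omega/8$ with probability at least a universal constant. Call this constant $2p_0$. By (12), for large $C_0$ the two remainders differ by more than $\omega/16$ with probability at most $p_0$. This proves (b). ∎

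### 4.3 Proof of Theorem 2

We maximize the sum of an acceptance probability and a small multiple of $V(x)$, in the manner of comparison arguments for elliptic equations. At the maximizer, the derivatives of the probability control those of $V(x)$. The second derivative is controlled only from above, so we need the following lemma, proved in Section 4.4.

**Lemma 2.** *View $A=A_2[V(x)]$ as a self-adjoint operator, and let $A_+$ be its positive part. At every instance,*
$$
\nu_2(x)\lesssim\|A_+\|+H^{3/5}\nu_1(x)+gb .
$$

Suppose that $w>0$ and $\mathbb P_{\mathcal M}\{\widetilde{\mathcal E}\le w/2\}\ge2\delta+u$. It suffices to prove $u^5\omega_n(\mathcal M)\lesssim w$.

Let $v=V_{\mathcal M}$. For any instance $\mathcal N$, define
$$
\beta(\mathcal N)=\mathbb P_{\mathcal N}\{\|\widetilde V-v\|_\infty\le\widetilde{\mathcal E}\le w/2\},\qquad\kappa(\mathcal N)=(\beta(\mathcal N)-\delta)_+ .
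$$
Honesty gives $\kappa(\mathcal M)\ge u$. If $\kappa(\mathcal N)>0$, the event defining $\beta$ meets the coverage event under $\mathcal N$. Hence
$$
\kappa(\mathcal N)>0\quad\Longrightarrow\quad\|V_{\mathcal N}-v\|_\infty\le w.\tag{14}
$$

#### Step 1: The rare-outcome term

We show that every instance satisfies
$$
\kappa(\mathcal N)\,\rho_n(\mathcal N)\le16w.\tag{15}
$$
Assume $\kappa=\kappa(\mathcal N)>0$, and choose $s$ with $G(s,s)=g$. The function $\xi_s$ has span $b$ on $I_s\times\mathcal X$, so some $z$ in this set has $|\xi_s(z)|\ge b/2$.

Mix $\mu_s$ with the point mass at $z$, giving the latter weight $t=\kappa/(2n)$. This changes $\beta$ by at most $\kappa/2$, so (14) applies to both instances. Writing primes for the new instance, the resolvent identity gives
$$
V'(s)-V(s)=t\,\xi_s(z)\,G'(s,s),\qquad G'(s,s)=\frac g{1-tD_{ss}(z)}\ge\frac g2 .
$$
Thus $tgb/4\le2w$, which is (15).

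#### Step 2: Reduction to a compact family

Partition each $I_s$ into finitely many short intervals. Under $\mathcal M$, replace each reward by its conditional mean given its interval and the next state. The rounded instance has the same $r$ and $P$. Its radius $\omega_n$ tends to $\omega_n(\mathcal M)$ as the mesh tends to zero.

Let $\mathfrak K$ consist of all instances supported, state by state, on the atoms of the rounded instance. This is a finite product of simplices. Given data from $\mathcal N\in\mathfrak K$, undo the rounding at random using the conditional laws under $\mathcal M$. This produces data from an admissible instance with the same $r$ and $P$ as $\mathcal N$.

Define $\beta$ on $\mathfrak K$ by applying the procedure to these data. Then (14) and (15) persist, and the rounded instance has $\kappa\ge u$. It therefore suffices to prove
$$
\max_{\mathfrak K}\kappa^5\omega_n\lesssim w,\tag{16}
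$$
and let the mesh tend to zero.

#### Step 3: An auxiliary test

By continuity, the maximum in (16) is attained at some $\mathcal M_1$, and we may assume it is positive. Put $\eta=\kappa(\mathcal M_1)/4$ and $\Omega=\omega_n(\mathcal M_1)$. If $\rho_n(\mathcal M_1)>\Omega/2$, then (15) proves (16).

Otherwise, take the state $x$ from Lemma 1(b) at $\mathcal M_1$, with batch size $n$. Draw $k=\lceil1/(p_0\eta)\rceil$ further independent pairs of batches. Let $\mathcal B$ be the event that, in at least one pair, the two values of $U(x)$ differ by at least $\Omega/16$. Then $\mathbb P_{\mathcal M_1}(\mathcal B)\ge1-e^{-1/\eta}\ge1-\eta$.

The function
$$
\psi(\mathcal N)=\beta(\mathcal N)\,\mathbb P_{\mathcal N}(\mathcal B)
$$
is the probability of a randomized event based on $N=(2k+1)n\lesssim n/\eta$ samples. It satisfies $\psi(\mathcal M_1)\ge\delta+3\eta$.

#### Step 4: The maximum principle

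Let $\lambda=\eta/(3w)$, and let $\mathcal M_2$ maximize over $\mathfrak K$ the continuous function
$$
\psi(\mathcal N)+\lambda\,\operatorname{clip}_{[-2w,2w]}\big(V_{\mathcal N}(x)-v(x)\big).
$$
Comparison with $\mathcal M_1$, using (14), gives $\psi(\mathcal M_2)\ge\delta+2\eta$. Hence $\kappa(\mathcal M_2)\ge2\eta$. The choice of $\mathcal M_1$ and (15) now give
$$
\omega_n(\mathcal M_2)\le32\,\Omega,\qquad\rho_n(\mathcal M_2)\le8w/\eta,\qquad\mathbb P_{\mathcal M_2}(\mathcal B)\ge2\eta.\tag{17}
$$

From here on, derivatives and the quantities $\nu_j(x)$ refer to $\mathcal M_2$. By (14), the clipping is inactive near $\mathcal M_2$. Every small tilt of $\mathcal M_2$ stays in $\mathfrak K$, even on the boundary, because tilting preserves supports. The first- and second-order conditions for a maximum are therefore
$$
\lambda A_1[V(x)]=-A_1[\psi],\qquad\lambda A\preceq-A_2[\psi],
$$
where $A=A_2[V(x)]$ and $\preceq$ is the semidefinite order.

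Pair the second relation with $A_+$ and apply (9) to both. This yields $\lambda\nu_1(x)\le\sqrt N$ and $\lambda\|A_+\|\le N$. Since $H^{3/5}\le\sqrt n$, Lemma 2 and (17) imply
$$
\frac{\nu_1(x)}{\sqrt n}+\frac{\nu_2(x)}n\lesssim\frac w{\eta^2}.
$$

On the other hand, Chebyshev's inequality and a union bound give
$$
2\eta\le\mathbb P_{\mathcal M_2}(\mathcal B)\lesssim k\operatorname{Var}_{\mathcal M_2}(U(x))/\Omega^2 .
$$
Applying Lemma 1(a) at $\mathcal M_2$, with (17), we obtain
$$
\eta^2\Omega^2\lesssim\frac{w^2}{\eta^4}+\Omega^{3/2}\Big(\frac w\eta\Big)^{1/2}.
$$
Thus $\Omega\lesssim w/\eta^3$ or $\Omega\lesssim w/\eta^5$. Either case proves (16). ∎

### 4.4 Proof of Lemma 2

Partition the states into eleven classes:
$$
\mathcal X_0=\{y:G(x,y)\le1/H\},\qquad\mathcal X_j=\{y:H^{(j-1)/5}<HG(x,y)\le H^{j/5}\}\quad(1\le j\le10).
$$
Let $\mathcal D$ be the orthogonal projection that keeps the blocks $(y,s)$ with both states in the same class. It commutes with symmetrization.

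Within a class $j\ge1$ we have $G(x,y)\le H^{1/5}G(x,s)$. Using (5) for these classes and (4) for $\mathcal X_0$,
$$
\|\mathcal DA\|^2\le\|\mathcal DB_2\|^2\le2H^{1/5}g\nu_1(x)^2+H^{-1}(GW\sigma^2)(x)\le2H^{6/5}\nu_1(x)^2+2gb^2.\tag{18}
$$

Next we use an inequality of Ando and Lin [16]: a positive semidefinite $M$ with eleven diagonal blocks satisfies $\|M\|\le\sqrt{11}\,\|\mathcal DM\|$. To check it, write $M_{ij}=E_i^*E_j$. Then $\|M_{ij}\|^2=\langle E_iE_i^*,E_jE_j^*\rangle\le\|M_{ii}\|\|M_{jj}\|$, and we sum over $i,j$.

Applied to the negative part $A_-=A_+-A$, this gives
$$
\|A_-\|\le\sqrt{11}\,\big(\|A_+\|+\|\mathcal DA\|\big).
$$
Hence $\|A\|\lesssim\|A_+\|+\|\mathcal DA\|$. Combining this with (11) and (18) proves the lemma. ∎

## 5 Discussion

Once $n\gtrsim H^{6/5}L$, the radius $\omega_n$ describes the shortest honest $\ell_\infty$ region at every instance, up to the factor $L$. We have not determined the exact dependence on $S$ and $\delta$. The universal constants and the number of replays were chosen for a short proof and are far from practical.

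Proposition 1 shows that the formula (2) fails below $H^{6/5}$. It does not decide whether one procedure can compete with all honest procedures at every instance in that range. The corresponding questions for optimal $Q$-functions, and for sampling states at unequal rates, are also not addressed here.

## Appendix A: Calculations for Example 1

Here $V=0$, $2\le\ell\le H$ and $H\ge4$. The variance $\sigma_s^2$ is $1$ at a leaf and $0$ at the root $o$.

For a leaf $s$ and any $x\ne s$, symmetry gives $G(x,s)\le G(o,s)\le H/d$. Counting the visits before and after the first departure gives $\ell/2\le G(s,s)\le\ell+H/d$. Hence $\nu_1\lesssim\ell=H/\sqrt n$.

Next, $P^t(o,o)=\frac12(1+(1-2/\ell)^t)\ge\frac12$, so $G(o,o)\ge H/2$. The root moves to $s$ with probability $1/(\ell d)$, and on that event $D_{os}=\gamma G(s,s)-G(o,s)\ge\ell/4$. Thus $W(o,s)\ge\ell/(16d)$ and $\nu_2\ge H\sqrt\ell/8$.

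## Appendix B: Proof of Corollary 1

For $K\ge2$, the definition of $N^\star$ gives
$$
m\ge KN^\star\ \Rightarrow\ \omega_m\le2\epsilon/\sqrt K,\qquad m\le N^\star/K\ \Rightarrow\ \omega_m\ge\epsilon\sqrt{K/2}.
$$

(a) The failure probabilities sum to less than $\delta$. When Theorem 1 holds in every epoch, the output is $\epsilon$-accurate. By the first implication, the rule stops with batch size $O(N^\star+H^{6/5})$, after $O(\log(e+N^\star))$ epochs. Multiplying by the number of batches in the last epoch gives the bound.

(b) Take $n=\lfloor N^\star/K\rfloor$ for a large constant $K$. Then $n\ge C_0H^{6/5}$ if $C$ is large enough. Report the procedure's estimate with radius $\epsilon$ if it has stopped within $n$ samples, and report radius $\infty$ otherwise. This is $1/8$-honest. By Theorem 2 with $u=1/4$ and the second implication, the radius exceeds $\epsilon$ with probability at least $1/2$. On that event the procedure uses more than $n$ samples. ∎

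## Appendix C: Proof of Proposition 1

Set $\ell_1=H^{4/5}$, $\ell_2=H^{2/5}$, $d=\lceil H^5\rceil$ and $\theta=\frac1{10}(\ell_1\ell_2/n^3)^{1/2}$.

**Construction.** The root $o$ has $d$ pairs of children, and each child has $d$ pairs of leaves. One member of each pair is *active*, with sign $+1$; the other has sign $-1$. The moves are as follows, and otherwise the state is unchanged.

- The root moves to a uniformly chosen active child with probability $1/\ell_1$.
- A child moves to the root with probability $1/\ell_1$, and to a uniformly chosen active leaf of its own with probability $1/\ell_2$.
- A leaf moves to its parent with probability $1/\ell_2$.

Rewards are zero except at leaves. There they lie in $\{\pm1\}$ and are independent of the move. Their mean is $\varsigma\theta$ times the signs of the leaf and its parent, where $\varsigma\in\{\pm1\}$ is unknown.

**Separation.** Let $a_0,a_1,a_2$ be the expected discounted times spent at the three depths, starting from $o$. The balance equations are
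$$
(1-\gamma)a_2=\gamma(a_1-a_2)/\ell_2,\qquad(1-\gamma)(a_1+a_2)=\gamma(a_0-a_1)/\ell_1 .
$$
So $a_0,a_1,a_2$ differ by $O(\ell_1)$ and sum to $H$, which gives $a_2\ge H/4$ for large $H$. Only active children and leaves are reached from $o$. Hence $\varsigma V(o)\ge H\theta/4$.

**Indistinguishability.** Choose the active members independently and uniformly. The law of the transition data does not depend on $\varsigma$. Condition on these data, and call a pair *seen* if its parent was observed to move into it. The signs of unseen pairs remain independent and uniform.

When changing $\varsigma$, also flip every unseen pair of children, and every unseen pair of leaves below a seen pair of children. This preserves the conditional law of the signs. It changes the mean reward only on seen leaf pairs below seen child pairs. The expected number of such leaves is at most $4n^2/(\ell_1\ell_2)$, and each contributes Kullback–Leibler divergence at most $3n\theta^2$.

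By convexity, the divergence between the two mixtures is at most $0.12$. By Pinsker's inequality, their total variation distance is below $1/4$. Every estimator therefore has, at some instance and with probability at least $3/8$, error at least
$$
\frac{H\theta}4=\frac1{40}\,\frac Hn\Big(\frac{H^{6/5}}n\Big)^{1/2}.
$$

**The radius.** It remains to show $\omega_n\lesssim H/n$ on these instances. The expected hitting time of $o$ is at most $3\ell_1$ from any state, and $|r|\le\theta$. So $|V(x)-V(o)|\le6\ell_1\theta$. Since $n\ge H^{11/10}$, we get $\operatorname{sp}(V)\lesssim H^{-1/5}$ and $b\lesssim1$.

If $y$ is neither $x$ nor an ancestor of $x$, the walk from $x$ must first enter $y$ from its parent. This has probability at most $1/d$ per step, so $G(x,y)\le H^2/d$. The sum of $G(x,y)^2$ over these $y$ is then at most $H^{-2}$. It also follows that $G(y,y)\lesssim\ell_1$ at children and $G(y,y)\lesssim\ell_2$ at leaves.

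At a non-leaf, $\sigma_s^2$ is at most $\operatorname{sp}(V)^2$ times the probability of moving. Hence $\sigma_s^2$ is $O(H^{-6/5})$ at the root and $O(H^{-4/5})$ at children; it is $O(1)$ at leaves. So $G(s,s)\sigma_s\lesssim H^{2/5}$ everywhere. Each state has at most two ancestors, and therefore $\nu_1\lesssim H^{2/5}$.

At non-leaves, $G(s,s)\sigma_s^2\lesssim1$. By (4), these states $s$ contribute $O(gH)=O(H^2)$ to $\nu_2(x)^2$.

For the leaves, let $\phi(x)=(G(x,s)\sigma_s)_{s\text{ leaf}}$. Its Euclidean norm is $O(\ell_2)$ at a leaf and $O(1/H)$ elsewhere. Thus
$$
\sum_{s\text{ leaf}}W(y,s)\sigma_s^2\le\mathbb E_{\mu_y}\|\phi(X')-\phi(y)\|_2^2
$$
is $O(H^{-2})$ at the root and $O(\ell_2)$ elsewhere. The leaves therefore contribute $O(1+\ell_1^2\ell_2)=O(H^2)$ to $\nu_2(x)^2$.

Altogether $\omega_n\lesssim H^{2/5}/\sqrt n+H/n\lesssim H/n$, because $n\le H^{6/5}$. ∎
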